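# Enforcing Express Lane Flows under Credit-Based Congestion Pricing: Existence and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Express lanes are priced to keep their traffic at a target level. Under credit-based congestion pricing (CBCP), eligible users pay from a budget that spans many periods, so the toll in one period shifts demand in the others. We ask whether a planner can still find tolls that meet a target, in the two-edge model of Jalota, Lazarus, Bayen and Pavone with a given positive budget. We show that such tolls exist for every target at which both edges are used and the express lane is strictly faster. They can be computed in polynomial time when eligible users have time-invariant values of time (VoTs). If each eligible user's VoT varies by a factor of at most $k$, the same tolls keep every period's travel time saving within a factor $k^2$ of its target.

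Our main result is that, for every fixed rational $k>1$, meeting the target is PPAD-complete even if all eligible VoTs lie in $\{1,k\}$ and an inverse-polynomial error is allowed. With three VoT levels and $k\le 1.08$, meeting the target savings within relative error $(k-1)/400$ is PPAD-hard, so our algorithm's loss has the optimal order as $k\to1$. The main proof also shows that Fisher market equilibrium is PPAD-complete with equal budgets, two positive utility values, and a one-unit cap for every buyer and good.

## 1 Introduction

An express lane is useful only while it is faster than the general purpose (GP) lanes, and its operator sets tolls to hold its flow at a chosen level [3]. If all users pay out of pocket, this is simple. In each period, the operator sorts users by VoT and charges what the marginal user will pay for the time saved.

Travel credits for low-income users change this problem. In the mixed-economy model of Jalota, Lazarus, Bayen and Pavone [1], eligible users spread a budget over $T$ periods while ineligible users pay out of pocket. A higher toll on Monday may push an eligible user to Tuesday, or it may leave that user too little credit for Tuesday. From the second effect, [1, Section 5.2] derives a violation of the substitutes condition and cautions that a desired flow may therefore be unenforceable. The design framework of [1] then assumes that eligible VoTs are constant over time, partly because commuters' VoTs should vary little from day to day.

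We study the question that lies between these two points: *given a credit budget and a target flow, how hard is it to find tolls that produce that flow?*

### 1.1 Our Contributions

We first show that enforcing tolls exist for every positive budget and every target at which both edges are used and the express lane is strictly faster (Theorem 1). Thus the failure of the substitutes condition does not prevent enforcement.

We then give a polynomial-time algorithm that is exact when eligible VoTs are time-invariant. When they vary by a factor of at most $k$, it meets all target time savings within a factor $k^2$, for any horizon and any travel time functions (Theorem 2).

Finally, we show that one eligible VoT level is the limit of tractability. With two levels, however close, the problem is PPAD-complete, even at inverse-polynomial accuracy (Theorem 4). This follows from a new hardness result for Fisher markets (Theorem 3). With three levels and $k\le1.08$, a relative loss of order $k-1$ is unavoidable unless PPAD problems are solvable in polynomial time (Theorem 5). As in [1], ineligible VoTs may vary over time in all of these results.

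**Organization:** Section 2 discusses earlier work and Section 3 gives the model. Sections 4, 5 and 6 treat existence, the algorithm and hardness. Section 7 concludes, and the appendix contains the complete proofs.

## 2 Related Literature

For heterogeneous users who pay out of pocket, tolls that enforce an optimal flow exist and can be found by linear programming [4, 5, 6]. That approach needs a fixed exchange rate between time and money, whereas an eligible user's rate depends on all the tolls. Prices that meet externality budgets are studied in [7], where PPAD-hardness is inherited from routing with commodity-specific travel times. Prices in an artificial currency used by all travelers are designed in [8]. In the mixed economy, [1] optimizes schemes by dense sampling and [2] compares credits with discounts. To our knowledge, neither the existence nor the complexity of enforcing tolls has been settled for CBCP.

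Our hardness results belong to the study of Fisher markets with separable piecewise-linear concave utilities, for which equilibrium is PPAD-complete [10, 11]. The closest results prove hardness with equal budgets and capped linear utilities [13, 14]. Their buyers are capped on some goods and uncapped on others. Such buyers do not exist under CBCP, where everyone makes one trip per period. We prove hardness when all caps are equal and there are only two utility values. This is a narrower class of markets, although our clearing error is inverse-polynomial and theirs is constant.

The result also contrasts with Hylland–Zeckhauser markets, which are solvable in polynomial time with two values [15] and become hard with three [16]. There, bundles have a fixed total size, so the lower value can be subtracted away. The number of express lane trips is not fixed.

We borrow several techniques. We reduce from Pure-Circuit [17] through a variant of the threshold games of [18], following [17]. Stabilizing reference prices with large buyers, and inverting a price through a buyer's leftover budget, are established ideas (see [12, 13, 14, 16]). Theorem 5 adapts the second idea directly. The new device is the ladder of goods in Section 6.1.

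## 3 Model

### 3.1 Preliminaries

We use the model of [1] with total demand normalized to one. The express lane and the GP lanes are two parallel edges whose travel time functions $l_1,l_2$ are differentiable, convex and strictly increasing. At express lane flow $x$, the *saving* from using that lane is
$$\Delta(x)=l_2(1-x)-l_1(x),$$
which is strictly decreasing in $x$.

Each user group $g$ has mass $d_g>0$ and VoT $v_{t,g}>0$ in period $t\in[T]$. The eligible groups have total mass $\alpha\in(0,1]$. If a fraction $z^g_t$ of group $g$ takes the express lane in period $t$, the lane's flow is $x_t=\sum_g d_gz^g_t$. We write $a=b\pm c$ for $|a-b|\le c$.

### 3.2 CBCP Schemes and Equilibria

A scheme consists of tolls $\tau\in\mathbb R^T_{\ge0}$ and a budget $B>0$. A profile $z$ is an *equilibrium* if, taking its flows $x$ as given, each ineligible group solves
$$\max_{z^g\in[0,1]^T}\ \sum_t\big(v_{t,g}\Delta(x_t)-\tau_t\big)z^g_t, \tag{1}$$
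and each eligible group solves
$$\max_{z^g\in[0,1]^T}\ \sum_t v_{t,g}\Delta(x_t)z^g_t\quad\text{subject to}\quad\sum_t\tau_tz^g_t\le B. \tag{2}$$
Every scheme has an equilibrium, and its flows are unique [1, Theorem 1 and Lemma 4]. Our proofs do not use uniqueness.

### 3.3 Enforcing Tolls

**Definition 1 (Targets and Enforcing Tolls).** A *target* is a vector $x^*\in(0,1)^T$ with $\Delta^*_t:=\Delta(x^*_t)>0$ for all $t$. Given $B$, tolls $\tau$ *enforce* $x^*$ if $(\tau,B)$ has an equilibrium with flows $x^*$.

Nobody takes a slower express lane, so targets include every flow that tolls could produce, apart from boundary cases. In computational statements, the masses, VoTs, budget, and the numbers $x^*_t,\Delta^*_t$ are rational inputs. For an equilibrium with flows $x$, we call
$$\omega_t=\Delta(x_t)/\Delta^*_t$$
the *relative saving* in period $t$. The target is met exactly when every $\omega_t=1$.

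## 4 Existence of Enforcing Tolls

We begin by showing that credits do not shrink the set of targets available to the planner.

**Theorem 1 (Existence of Enforcing Tolls).** *For every budget $B>0$ and every target, enforcing tolls exist. For rational inputs, they can be chosen rational with polynomial bit length, and finding them is in PPAD.*

Fixing the target fixes the savings, so trips become goods with known values and supplies. Appendix A.1 obtains the tolls as equilibrium prices of an exchange market in trips and money. The substitutes condition is not needed because flows are divisible.

## 5 Computing Tolls under Nearly Time-Invariant VoTs

Let $r_t=\tau_t/\Delta^*_t$ be the toll per unit of time saved. At the target, an ineligible user compares $r_t$ with their VoT. Let $H_t(r)$ be the interval whose endpoints are the ineligible masses with $v_{t,g}>r$ and with $v_{t,g}\ge r$. It contains the possible ineligible flows when $r_t=r$.

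Eligible users with time-invariant VoTs all rank periods by $r_t$. They therefore act as if they paid out of pocket with one common VoT $\rho$, and it suffices to search for that number.

**Lemma 1 (Common Cutoff).** *In polynomial time, and without reading the eligible VoTs, one can compute $\rho>0$, $r\in\mathbb R^T_{>0}$ and $y\in[0,\alpha]^T$ such that, with $\tau_t=\Delta^*_tr_t$:*

1. *$x^*_t-y_t\in H_t(r_t)$ for all $t$;*
2. *$y_t=\alpha$ if $r_t<\rho$, and $y_t=0$ if $r_t>\rho$;*
3. *$\sum_t\tau_ty_t\le\alpha B$, with equality unless $y_t=\alpha$ for all $t$.*

These tolls remain accurate when the eligible VoTs vary a little.

**Theorem 2 (Accuracy of Common Cutoff Tolls).** *Suppose that $\max_tv_{t,g}\le k\min_tv_{t,g}$ for every eligible group $g$. Under the tolls of Lemma 1, every equilibrium satisfies $k^{-2}\le\omega_t\le k^2$ for all $t$. In particular, these tolls enforce the target when eligible VoTs are time-invariant.*

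*Proof (Sketch).* Equal budgets keep the groups' shadow prices of credit close to one another. A period far from its target would therefore move all of them in the same direction. Total credit spending would then be too high or too low. ∎

Appendices A.2 and A.3 give the complete proofs.

## 6 Hardness under Time-Varying VoTs

We first study the market formed by the eligible users alone (Section 6.1). We then return to the highway (Section 6.2) and to approximation (Section 6.3).

### 6.1 Unit-Cap Markets with Two Values

A *unit-cap market* has $T$ goods and groups of buyers with masses $m_g$ totaling $D$. Good $t$ has supply $q_t\in(0,D)$. Every buyer has budget $B$, has additive values $v_{t,g}>0$, and may buy at most one unit of each good.

**Definition 2 (Approximate Market Equilibrium).** Prices $p>0$ and bundles $z^g\in[0,1]^T$ form an *$\varepsilon$-equilibrium* if:

- **(M1)** $z^g_t>0$ and $z^g_s<1$ imply $p_t/v_{t,g}\le p_s/v_{s,g}$;
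- **(M2)** each bundle costs at most $B+\varepsilon$, and at least $B-\varepsilon$ unless $z^g=\mathbf 1$;
- **(M3)** each demand $Q_t=\sum_gm_gz^g_t$ equals $q_t\pm\varepsilon$.

For $\varepsilon=0$, this is a competitive equilibrium with equal incomes.

**Theorem 3 (Hardness of Two-Valued Markets).** *Fix a rational $k>1$. Finding equilibrium prices of a unit-cap market with all values in $\{1,k\}$ is PPAD-complete. Hardness holds for $T^{-c}$-equilibria, for some constant $c$, and with polynomially bounded integer masses.*

*Proof (Sketch).* Say that a group *likes* the goods it values at $k$. A buyer who purchases good $u$ in full and spends what is left on good $w$ makes the demand for $w$ fall as the price of $u$ rises. If both goods are liked, this influence runs only from the cheaper good to the dearer one, so it cannot form the cycles that a circuit needs. To send influence the other way, the cheaper good must be unliked. But a buyer who reaches an unliked good has already bought *every* cheaper good, and all their prices interfere with the signal.

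We make this interference cancel. The cheapest goods form a ladder $a_1,a_2,\dots$, whose supplies force the $i$-th *relay* group to run out of budget halfway through $a_i$. Suppose this relay loses $\gamma\sigma_i$ of its budget to its inputs, and let $E_i$ be the resulting change in the total price of $a_1,\dots,a_i$. Its budget constraint gives
$$E_{i-1}+E_i=-2\gamma\sigma_i .$$
We give relays $2w-1$ and $2w$ the same inputs. Then $E_{2w}=0$, so later rungs are undisturbed, while the price of $a_{2w}$ alone rises by $2\gamma\sigma_{2w}$. A *gate* group that likes $a_{2w}$ reads this price and inverts it. ∎

Appendix A.5 gives the construction and proves that every approximate equilibrium has this form.

### 6.2 Hardness of Enforcing a Target

Ineligible users can be chosen so that they leave any prescribed supply of trips to the eligible users. This carries Theorem 3 to any fixed highway.

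**Theorem 4 (Hardness with Two VoT Levels).** *Fix travel time functions, a rational $x^*\in(0,1)$ with $\Delta(x^*)$ positive and rational, a rational eligible share $0<\alpha<\min\{x^*,1-x^*\}$, and a rational $k>1$. For instances with all eligible VoTs in $\{1,k\}$, finding tolls that enforce the flow $x^*$ in every period is PPAD-complete. For some constant $c$, it is PPAD-hard even to find tolls with an equilibrium satisfying $|x_t-x^*|\le T^{-c}$ for all $t$.*

The proof is in Appendix A.6. Since $k$ can be arbitrarily close to one, small day-to-day variation in VoTs does not make the problem tractable.

The theorem also applies to optimal scheme design with a given budget. For $l_1(x)=4x$ and $l_2(x)=x+\frac12$, total travel time exceeds its system optimum by $5\sum_t(x_t-\frac14)^2$, and $\Delta(\frac14)=\frac14$. Hence tolls always attain the system optimum on this highway. They can be found in polynomial time with one eligible VoT level. With two levels, coming within an inverse-polynomial additive error of the optimum is PPAD-hard.

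### 6.3 Hardness of Approximation

Theorem 2 loses a relative error of about $2(k-1)$ when $k$ is near one. Our last result shows that an efficient algorithm can at best improve the constant, unless PPAD is tractable.

**Theorem 5 (Linear Loss).** *Fix a rational $k\in(1,1.08]$. It is PPAD-hard to find tolls with an equilibrium satisfying $|\omega_t-1|\le(k-1)/400$ for all $t$. This holds for $l_1(x)=l_2(x)=x$ and eligible VoTs in $\{1,\frac{1+k}2,k\}$, with the target as part of the input.*

The proof is in Appendix A.7. Its target saving has order $1/T$. Like Theorem 2, it concerns relative error in savings, and it does not give hardness for a constant error in flows.

## 7 Conclusion and Future Work

Under CBCP with a positive budget, tolls can enforce every target at which both edges are used and the express lane is faster. Finding them takes polynomial time with one eligible VoT level and is PPAD-complete with two. When the variation in VoTs is small, ignoring it gives the best efficiently achievable relative error up to a constant factor, assuming PPAD is intractable.

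Three questions remain. The constants in Theorems 2 and 5 are far apart. We do not know whether Theorem 5 holds with two VoT levels. Finally, our hard instances use many eligible groups with carefully correlated schedules, and VoTs drawn independently across periods may be easier.

## References

[1] D. Jalota, J. Lazarus, A. Bayen, M. Pavone. Credit-based congestion pricing: equilibrium properties and optimal scheme design. arXiv:2210.15907, 2022.

[2] C.-Y. Chiu, D. Jalota, M. Pavone. Credit vs. discount-based congestion pricing: a comparison study. 2024.

[3] W.-L. Jin, X. Wang, Y. Lou. Stable dynamic pricing scheme independent of lane-choice models for high-occupancy-toll lanes. arXiv:2408.14676.

[4] R. Cole, Y. Dodis, T. Roughgarden. Pricing network edges for heterogeneous selfish users. STOC, 2003.

[5] L. Fleischer, K. Jain, M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. FOCS, 2004.

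[6] H. Yang, H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B* 38(1), 2004.

[7] S. Griesbach, T. Harks, M. Klimm, M. Markl, P. Warode. Carbon pricing in traffic networks. arXiv:2508.09280, 2025.

[8] M. Salazar, D. Paccagnan, A. Agazzi, W. Heemels. Urgency-aware optimal routing in repeated games through artificial currencies. arXiv:2011.11595, 2020.

[9] R. Maxfield. General equilibrium and the theory of directed graphs. *Journal of Mathematical Economics* 27, 1997.

[10] V. Vazirani, M. Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. *Journal of the ACM* 58(3), 2011.

[11] X. Chen, S.-H. Teng. Spending is not easier than trading: on the computational equivalence of Fisher and Arrow–Debreu equilibria. ISAAC, 2009.

[12] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802.

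[13] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

[14] P. Goldberg, A. Hollender, G. Tyrovolas. Strengthening the constant inapproximability of Fisher markets. arXiv:2612.38021, 2026.

[15] V. Vazirani, M. Yannakakis. Computational complexity of the Hylland–Zeckhauser scheme for one-sided matching markets. ITCS, 2021.

[16] I. Panageas, A. Shein, S. Taherijam, V. Vazirani. Exploring the tractability frontier of Hylland–Zeckhauser models. arXiv:2610.35848, 2026.

[17] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. arXiv:2209.15149, 2022.

[18] C. Papadimitriou, B. Peng. Public goods games in directed networks. EC, 2021.

## A Proofs

### A.1 Proof of Theorem 1

We use the following special case of results in [9, 10]. Consider an exchange market in which every agent owns something and every good has positive supply. Suppose all utilities are separable, piecewise linear, concave, and strictly increasing in every good. Then an equilibrium exists. For rational data, there is a rational equilibrium of polynomial bit length, and finding one is in PPAD.

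Let $u_{t,g}=v_{t,g}\Delta^*_t$, with extreme values $u_{\min}$ and $u_{\max}$. Put
$$V=\frac{u_{\max}}{u_{\min}},\qquad \tau^-=\min\Big\{u_{\min},\frac{B}{TV}\Big\},\qquad \tau^+=\max\Big\{u_{\max},\frac{B}{\min_tx^*_t}\Big\}.$$
Now multiply all eligible $u_{t,g}$ by $2\tau^+/u_{\min}$. This does not change the solutions of (2), and the values within each group still have ratio at most $V$.

The goods are money and the $T$ periods. An operator owns $x^*_t$ units of good $t$. Group $g$ owns $d_gB$ units of money if it is eligible, and $d_g(B+T\tau^+)$ otherwise. Everyone has marginal utility $1$ for money. Group $g$ has marginal utility $u_{t,g}$ on its *first segment* of good $t$, which has length $d_g$. All other marginal utilities, including the operator's, equal $\tau^-/2$.

Take an equilibrium. All prices are positive, so we may give money price $1$ and call the other prices $\tau_t$.

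Suppose a cheapest period $t$ has $\tau_t<\tau^-$. Since $x^*_t<1$, some group $g$ does not fill its first segment of $t$. This segment has higher bang-per-buck than money and all later segments. So $g$ buys only first segments, at prices at most $V\tau_t<B/T$. It then fails to spend its income, a contradiction.

Thus every $\tau_t\ge\tau^-$, and agents buy only money and first segments. If $\tau_t>\tau^+$, ineligible groups buy none of good $t$ and eligible groups can afford less than $x^*_t$. Hence every $\tau_t\le\tau^+$.

Let $z^g_t$ be the fraction of its first segment that $g$ buys. Market clearing gives flows $x^*$. Ineligible groups can afford all their first segments, so they solve (1). Eligible groups prefer all their first segments to money, so they solve (2). ∎

### A.2 Proof of Lemma 1

For $u\ge0$, let $R_t(u)$ be the least $r\ge0$ with $\min H_t(r)\le u$. For $u<0$, let $R_t(u)=\infty$. If $0<R_t(u)<\infty$, then $R_t(u)$ is an ineligible VoT and $u\in H_t(R_t(u))$. Also $R_t(x^*_t-\alpha)>0$, because $x^*_t<1$.

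For $\rho>0$ and $\lambda\in[0,1]$, define
$$h_t=(1-\lambda)\max H_t(\rho)+\lambda\min H_t(\rho),$$
$$r_t=\operatorname{median}\{R_t(x^*_t),\,\rho,\,R_t(x^*_t-\alpha)\},\qquad y_t=\operatorname{median}\{0,\,x^*_t-h_t,\,\alpha\}.$$
Properties 1 and 2 hold in each of three cases.

- If $\rho<R_t(x^*_t)$, then $h_t>x^*_t$. So $y_t=0$ and $r_t=R_t(x^*_t)$.
- If $\rho>R_t(x^*_t-\alpha)$, then $h_t\le x^*_t-\alpha$. So $y_t=\alpha$ and $r_t=R_t(x^*_t-\alpha)$.
- Otherwise $r_t=\rho$, and $H_t(\rho)$ meets $[x^*_t-\alpha,x^*_t]$. The number $x^*_t-y_t$ is the projection of $h_t\in H_t(\rho)$ onto this interval, so it lies in $H_t(\rho)$.

Increase $\rho$ from zero, pausing at each ineligible VoT to raise $\lambda$ from $0$ to $1$. Along this path, $S=\sum_t\Delta^*_tr_ty_t$ is continuous and piecewise linear, with polynomially many explicitly computable pieces. It tends to zero as $\rho\to0$, since $y_t>0$ implies $r_t\le\rho$.

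If $S$ reaches $\alpha B$, stop there. Otherwise consider the last piece, where $\rho$ exceeds all ineligible VoTs. A period with $x^*_t<\alpha$ would have $r_t=\rho$ and $y_t=x^*_t>0$, making $S$ unbounded. So every $y_t=\alpha$ on this piece, and any point of it satisfies property 3. ∎

### A.3 Proof of Theorem 2

Rescale each eligible group's VoTs to lie in $[1,k]$. Fix an equilibrium and let $Y_t$ be its eligible express lane flow. We have $\omega_t\ge0$, since a negative saving would empty the lane and give $\omega_t>1$.

If $\omega_t<1$, then $x_t>x^*_t$ and the ineligible flow is at most $\min H_t(r_t)$. If $\omega_t>1$, then $x_t<x^*_t$ and the ineligible flow is at least $\max H_t(r_t)$. Property 1 gives
$$\omega_t<1\Rightarrow Y_t>y_t,\qquad\omega_t>1\Rightarrow Y_t<y_t. \tag{3}$$

Let $\mu_g\ge0$ be a multiplier of the budget constraint in (2). Then $z^g_t=1$ if $v_{t,g}\omega_t/r_t>\mu_g$, and $z^g_t=0$ if $v_{t,g}\omega_t/r_t<\mu_g$. If $\mu_g>0$, the group spends its whole budget.

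**Lower bound.** Suppose $\omega_t<k^{-2}$. By (3), $y_t<Y_t\le\alpha$. Hence $r_t\ge\rho$ and $\sum_s\tau_sy_s=\alpha B$. Some eligible $g$ has $z^g_t>0$, so $\mu_g\le k\omega_t/r_t<1/(k\rho)$.

Suppose an eligible $g'$ has $\mu_{g'}\ge1/\rho$. Then $g'$ spends $B$ and does not use period $t$. Each period $s$ that it uses has $\omega_s/r_s\ge1/(k\rho)>\mu_g$, so $z^g_s=1$. Thus $g$ spends more than $B$, which is impossible. So all multipliers are below $1/\rho$.

Consider any period $s$. If $\omega_s<1$, then $Y_s>y_s$. If $r_s>\rho$, then $y_s=0$. Otherwise $\omega_s/r_s\ge1/\rho$, so $Y_s=\alpha$. Hence $Y\ge y$, strictly at $t$, and eligible users spend more than $\alpha B$. This is a contradiction.

**Upper bound.** Suppose $\omega_t>k^2$. By (3), $Y_t<y_t$. Hence $r_t\le\rho$, and some eligible $g$ has $z^g_t<1$. Then $\mu_g\ge\omega_t/r_t>k^2/\rho$, and $g$ spends $B$.

An eligible $g'$ with $\mu_{g'}\le k/\rho$ would fully use period $t$ and every period that $g$ uses, so it would overspend. Thus all multipliers exceed $k/\rho$, and eligible users spend exactly $\alpha B$.

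Consider any period $s$. If $\omega_s>1$, then $Y_s<y_s$. If $r_s<\rho$, then $y_s=\alpha$. Otherwise $k\omega_s/r_s\le k/\rho$, so $Y_s=0$. Hence $Y\le y$, strictly at $t$, and eligible users spend less than $\alpha B$. This is again a contradiction. ∎

### A.4 The Source Problem

A *threshold system* has nodes $w\in[n]$. Each has a set $I_w$ of two other nodes as inputs and a threshold $\theta_w\in\{-1,\frac13,\frac12,\frac23\}$. Let $o_w$ be the number of nodes that have $w$ as an input. For $\xi\in[0,1]^n$, put $s_w=\sum_{u\in I_w}\xi_u$. We call $\xi$ a *solution* if, for all $w$,
$$s_w<\theta_w-\tfrac17\Rightarrow\xi_w=1,\qquad s_w>\theta_w+\tfrac17\Rightarrow\xi_w=0. \tag{4}$$

**Lemma 2 (Hardness of Threshold Systems).** *Finding a vector within $\frac1{20}$ of a solution in every coordinate is PPAD-hard, with $n\ge4$.*

*Proof.* The following problem, Pure-Circuit, is PPAD-complete [17, Theorem 2.1]. Each gate involves three distinct nodes, and each node is the output of exactly one gate. We must assign values in $\{0,1,\bot\}$ to the nodes so that:

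- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has at least one of its two outputs in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs equal the input.

Add a node $w_0$ with any two inputs and threshold $-1$, so that $\xi_{w_0}=0$. Give each NOR output the gate's inputs and threshold $\frac12$. For each PURIFY gate with input $u$, add a node $u'$ with inputs $\{u,w_0\}$ and threshold $\frac12$. Give the gate's two outputs the inputs $\{u',w_0\}$ and thresholds $\frac13$ and $\frac23$.

Decode a coordinate of the given vector as $0$ if it is at most $\frac1{20}$, as $1$ if it is at least $\frac{19}{20}$, and as $\bot$ otherwise. The values $\xi_u=0$ and $\xi_u=1$ decode to themselves. A decoded $0$ has $\xi_u\le\frac1{10}$, and a decoded $1$ has $\xi_u\ge\frac9{10}$. So (4) gives the NOR rule and the copying rule of PURIFY. Finally, $\frac13+\frac17<\frac23-\frac17$, so (4) forces at least one output of each PURIFY gate to be $0$ or $1$. ∎

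### A.5 Proof of Theorem 3

Membership in PPAD follows from the argument of Appendix A.1 with no ineligible groups, $d_g=m_g/D$, $x_t^*=q_t/D$ and $u_{t,g}=v_{t,g}$. For hardness, take a threshold system.

**Parameters.** Set
$$N=2n,\quad M=20N^2,\quad B=M+\tfrac12,\quad\gamma=\frac{\min\{k-1,1\}}{10^4N},\quad\varepsilon=\frac{\gamma}{10^4MN},\quad W=\Big\lceil\frac{100n^2}{\varepsilon}\Big\rceil .$$
For $i\in[N]$, define the nominal ladder prices $\bar p_i=1-20(N+1-i)\gamma$ and their prefix sums $\bar P_i$. Define $\kappa_i$ and $\zeta_w$ by
$$\bar P_{i-1}+\tfrac12\bar p_i=i-\tfrac12-\kappa_i\gamma,\qquad\zeta_w\big(1+\tfrac\gamma2\big)=\tfrac32-\bar p_{2w}-2\gamma\theta_w .$$
Then $\kappa_i$ is an integer in $[0,10N(N+1)]$, and $\zeta_w\in[0.49,0.51]$.

**Goods.**

| Goods | Supply of each good |
|---|---|
| Blocks $F_0,F_1$, of $2B$ goods each | $W/(2\nu_e)$ in $F_e$, where $\nu_e=1+e\gamma$ |
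| Ladder goods $a_i$, $i\in[N]$ | $N-i+\frac12$, plus $1$ if $i$ is even |
| Node goods $c_w$, $w\in[n]$ | $2o_w+\zeta_w$ |

**Groups.** Liked goods have value $k$ and all others have value $1$. Subsets of the blocks are chosen arbitrarily.

| Group | Mass | Liked goods |
|---|---|---|
| Anchor $0$ | $W$ | all of $F_0$ and all node goods |
| Anchor $1$ | $W$ | all of $F_1$ |
| Relay $i\in[N]$ | $1$ | $c_u$ for $u\in I_{\lceil i/2\rceil}$, $\kappa_i$ goods of $F_1$, and $M-1-i-\kappa_i$ goods of $F_0$ |
| Gate $w\in[n]$ | $1$ | $a_{2w}$, $c_w$, $M-1$ goods of $F_0$, and all of $F_1$ |

Exactly $2o_w$ relays like $c_w$. The market has polynomial size, and $1/\varepsilon$ and $W$ are polynomial in $n\le T$. Fix any $\varepsilon$-equilibrium.

**Step 1: Block prices.** Since $W>q_t+\varepsilon$ for all $t$, no anchor buys any good in full. By (M1), anchor $e$ buys only goods that minimize its ratio of price to value. Write this minimum as $\pi_e/k$. Its liked goods cost at least $\pi_e$. It pays $\pi_e$ for any liked good it buys, and $\pi_e/k$ for any unliked one.

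Let $q=W/(2\nu_e)$. Relays and gates have total mass $3n$, and the total demand outside the blocks is at most $7n^2$. This gives two bounds.

- If the other anchor buys nothing in $F_e$, then anchor $e$ buys at least $q-4n$ of each good in $F_e$. These goods all cost $\pi_e$, and $2B(q-4n)\pi_e\le W(B+\varepsilon)$. Hence $\pi_e\le\nu_e+\varepsilon$.
- If anchor $e$ buys nothing in $F_{1-e}$, then $W(B-\varepsilon)\le\pi_e\big(2B(q+\varepsilon)+7n^2\big)$. Hence $\pi_e\ge\nu_e-\varepsilon$.

Suppose anchor $e$ buys a good of $F_{1-e}$. Then $\pi_e\ge k\pi_{1-e}$. This cannot hold for both anchors, so anchor $1-e$ buys nothing in $F_e$. The two bounds give $k(1-\varepsilon)\le1+\gamma+\varepsilon$, which is false.

So neither anchor buys in the other's block, and every good of $F_e$ costs $\pi_e=\nu_e\pm\varepsilon$.

**Step 2: Node prices.** No relay or gate can afford a whole block, so each spends $B\pm\varepsilon$. By (M1), a relay buys no unliked good priced above $\pi_0$. Likewise, a gate buys only goods whose ratio of price to value is at most $\pi_1/k$.

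Anchor $0$ likes $c_w$, so $p(c_w)\ge\pi_0$. If $p(c_w)>\pi_1$, only the $2o_w$ relays that like $c_w$ could buy it, contradicting (M3). Therefore
$$\xi_w:=\frac{p(c_w)-\pi_0}{\pi_1-\pi_0}\in[0,1],\qquad p(c_w)=1+\gamma\xi_w\pm\varepsilon. \tag{5}$$
We will show that $\xi$ is a solution.

Let $\sigma_i=s_{\lceil i/2\rceil}\in[0,2]$. Let $b_i$ be $B$ minus the total price of the $M+1-i$ goods that relay $i$ likes. By the choice of $\kappa_i$,
$$b_i=\bar P_{i-1}+\tfrac12\bar p_i-\gamma\sigma_i\pm M\varepsilon. \tag{6}$$

**Step 3: Ladder prices.** Write $p_i=p(a_i)$, $P_i=\sum_{l\le i}p_l$ and $E_i=P_i-\bar P_i$. Let $\hat E_i=-2\gamma\sigma_i$ for odd $i$ and $\hat E_i=0$ for even $i$. We prove by induction that
$$E_j=\hat E_j\pm3Mj\varepsilon\qquad(0\le j\le N). \tag{7}$$
This error is at most $0.0003\gamma$, and the case $j=0$ is trivial.

Assume (7) for all indices below $j$. By (6),
$$\hat p_j:=2(b_j-P_{j-1})=\bar p_j-2\gamma\sigma_j-2E_{j-1}\pm2M\varepsilon. \tag{8}$$
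Since $\sigma_j=\sigma_{j-1}$ for even $j$, the hypothesis gives $\hat p_j=\bar p_j\pm5\gamma$. It also gives $p_l=\bar p_l\pm5\gamma$ for $l<j$. We now show that $p_j=\hat p_j\pm10\varepsilon$.

*Lower bound.* Let $p=\min_{l\ge j}p_l$, and let $J$ be the set of goods $a_l$ with $l\ge j$ and price $p$. Suppose $p<\hat p_j-10\varepsilon$. Then $p<\bar p_j+5\gamma<\min\{1,\pi_0\}$.

Consider a relay $i\ge j$ that does not buy all of $J$. By (M1), its purchases outside $J$ are confined to its liked goods and $a_1,\dots,a_{j-1}$. It therefore spends at least
$$b_i-P_{j-1}-\varepsilon=(b_i-b_j)+\tfrac12\hat p_j-\varepsilon$$
on $J$. For $i>j$, equation (6) gives
$$b_i-b_j\ge(i-j)(\bar p_j+10\gamma)-2\gamma-2M\varepsilon\ge(i-j)p .$$
So every relay $i\ge j$ buys at least $\min\{|J|,\,i-j+\frac12+4\varepsilon\}$ units in $J$. Summing over $i$, the relays buy at least
$$\sum_{l=j}^{j+|J|-1}\big(N-l+\tfrac12\big)+4|J|\varepsilon\ \ge\ \sum_{a_l\in J}\big(N-l+\tfrac12\big)+4|J|\varepsilon .$$

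A gate that likes a good of $J$ buys it in full. Otherwise it would buy only goods priced at most $p$, all of them ladder goods, and would spend at most $N<B-\varepsilon$. Thus demand for $J$ exceeds supply by at least $4|J|\varepsilon$, contradicting (M3). We conclude that
$$p_l\ge\hat p_j-10\varepsilon\ge\bar p_j-6\gamma\qquad\text{for all }l\ge j. \tag{9}$$

For $j=1$, this shows that every good in the market costs at least $1-26N\gamma>\pi_1/k$. From here on we may therefore use the following fact.

> (∗) Anchors and gates buy only liked goods. A relay that buys an unliked good buys all its liked goods in full.

*Upper bound.* By (9), $p_j>p_l$ for all $l<j$. So a relay that buys any of $a_j$ buys all its liked goods and $a_1,\dots,a_{j-1}$ in full. No relay $i<j$ can afford this, since (6) and (7) give $b_i-P_{j-1}\le b_i-P_i<-\frac13$.

The relays $i>j$ and the gates together buy at most $q(a_j)-\frac12$ of $a_j$, and the anchors buy none. Hence relay $j$ buys at least $\frac12-\varepsilon$ of it, and so buys all its liked goods in full. Its budget gives $(\frac12-\varepsilon)p_j\le\frac12\hat p_j+\varepsilon$, so $p_j\le\hat p_j+10\varepsilon$.

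Combining both bounds with (8), we obtain
$$E_j=-E_{j-1}-2\gamma\sigma_j\pm(2M+10)\varepsilon .$$
Since $\hat E_j=-\hat E_{j-1}-2\gamma\sigma_j$, this proves (7). We have also shown that every relay buys all its liked goods in full.

**Step 4: The gates.** By (7), $p_{2w}=\bar p_{2w}+2\gamma s_w\pm0.0006\gamma$. Let $L_w=B-(M-1)\pi_0-p_{2w}$. This is what gate $w$ has left after buying $a_{2w}$ and its liked goods in $F_0$. By (5) and the definition of $\zeta_w$,
$$L_w-\zeta_w\,p(c_w)=\gamma\Big[2(\theta_w-s_w)-\zeta_w\big(\xi_w-\tfrac12\big)\Big]\pm0.001\gamma. \tag{10}$$
Note that $|\zeta_w(\xi_w-\frac12)|\le0.255$ and $\frac27>0.285$.

Suppose $s_w<\theta_w-\frac17$ and $\xi_w<1$. Then (10) exceeds $0.029\gamma$, and gate $w$ ranks $c_w$ strictly before $F_1$. By (∗), it either buys $c_w$ in full or spends at least $L_w-\varepsilon$ on it. In both cases it buys more than $\zeta_w+\varepsilon$. The relays buy at least $2o_w$ more, contradicting (M3).

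Suppose $s_w>\theta_w+\frac17$ and $\xi_w>0$. Then (10) is below $-0.029\gamma$, and $p(c_w)>\pi_0$. By Steps 1 and 2 and (∗), only gate $w$ and the $2o_w$ relays that like $c_w$ can buy it. The gate ranks $a_{2w}$ and its liked goods in $F_0$ strictly before $c_w$. So it buys at most $(L_w+\varepsilon)/p(c_w)<\zeta_w-\varepsilon$, contradicting (M3).

Thus $\xi$ satisfies (4). By (5), $(p(c_w)-1)/\gamma$ is within $\varepsilon/\gamma<\frac1{40}$ of $\xi_w$. Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 4

We first embed any unit-cap market in the highway. Choose numbers $0<p^-<p^+$, a constant target $x^*$, and $\alpha<\min\{x^*,1-x^*\}$.

Market group $g$ becomes an eligible group of mass $\alpha m_g/D$, with its values as VoTs and the same budget. In period $t$, ineligible users of mass $x^*-\alpha q_t/D$ have VoT $p^+/\Delta(x^*)$, and the others have VoT $p^-/\Delta(x^*)$. These masses lie in $[0,1-\alpha]$. Taking the high-VoT sets to be nested requires at most $T+1$ ineligible groups.

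**Lemma 3 (Embedding).** *Suppose an equilibrium satisfies $\omega_t>0$, $\alpha<x_t<1-\alpha$ and $x_t=x^*\pm\varepsilon\alpha/D$ for all $t$. Let $p_t=\tau_t/\omega_t$. Then $p^-\le p_t\le p^+$, the eligible bundles satisfy (M1), and*
$$p_t<p^+\Rightarrow Q_t\le q_t+\varepsilon,\qquad p_t>p^-\Rightarrow Q_t\ge q_t-\varepsilon. \tag{11}$$

*Proof.* Ineligible users compare $p_t$ with $p^+$ or $p^-$. If $p_t>p^+$, then $x_t\le\alpha$. If $p_t<p^-$, then $x_t\ge1-\alpha$. Both are excluded.

The ineligible flow is at least $x^*-\alpha q_t/D$ when $p_t<p^+$, and at most this amount when $p_t>p^-$. The eligible flow is $\alpha Q_t/D$, which gives (11). Finally, an eligible user's bang-per-buck is $\Delta(x^*)v_{t,g}/p_t$, which gives (M1). ∎

Embed the market of Appendix A.5 with $p^-=1/(kT)$ and $p^+=5DB$. The function $\Delta$ is fixed and Lipschitz near $x^*$. So, for a large enough constant $c$, the bound $|x_t-x^*|\le T^{-c}$ implies the hypotheses of Lemma 3 and $\omega_t=1\pm\varepsilon/(2B)$.

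Each eligible bundle costs at most $B$ at the tolls $\tau$, and exactly $B$ unless $z^g=\mathbf 1$. Hence (M2) holds at the prices $p$.

Neither price bound is attained. If $p_t=p^+$, then $Q_t\le D(B+\varepsilon)/p^+<0.4<q_t-\varepsilon$, contradicting (11). If $p_t=p^-$, then (11) gives $Q_t<D$, so some group has $z^g_t<1$. By (M1), that group spends at most $Tkp^-=1$, contradicting (M2).

So (11) yields (M3), and $(p,z)$ is an $\varepsilon$-equilibrium. By Appendix A.5, the numbers $(\tau(c_w)-1)/\gamma$ are within $2\varepsilon/\gamma<\frac1{20}$ of a solution. Lemma 2 gives hardness, and Theorem 1 gives membership in PPAD. ∎

### A.7 Proof of Theorem 5

Let $\gamma=(k-1)/4\le0.02$ and $\varepsilon=\gamma/100$. Given a threshold system, create one good and one unit-mass group for each node. Group $w$ has value $1+4\gamma$ for the goods in $I_w$, value $1+2\gamma$ for good $w$, and value $1$ for all others. Set
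$$B=2+3\gamma,\qquad q_w=o_w+\gamma(3-\theta_w).$$
Embed this market as in Appendix A.6, with $p^-=1$, $p^+=1+\gamma$, $\alpha=\frac15$ and $x^*=\frac12-\frac1{5n}$.

Here $D=n$ and $\Delta(x)=1-2x$, so $|x_w-x^*|=|\omega_w-1|\,\alpha/D$. Any equilibrium with $|\omega_w-1|\le(k-1)/400=\varepsilon$ for all $w$ therefore satisfies the hypotheses of Lemma 3. Write $p_w=1+\gamma\xi_w$ with $\xi_w\in[0,1]$. Then
$$\tau_w=1+\gamma\xi_w\pm0.0102\gamma. \tag{12}$$

We have $(1+\gamma)(1+2\gamma)<1+4\gamma$ and $1+\gamma<1+2\gamma$. So group $w$ ranks its inputs strictly first and good $w$ strictly next. After paying the input tolls, it has $\gamma(3-s_w)\pm0.021\gamma$ left. This amount lies in $(0,\tau_w)$, so the group buys both inputs in full and spends the rest on good $w$.

Since $1/\tau_w=1\pm0.02$, it buys $\gamma(3-s_w)\pm0.09\gamma$ of good $w$. Hence
$$Q_w-q_w=\gamma(\theta_w-s_w)\pm0.09\gamma .$$
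If $s_w<\theta_w-\frac17$, then $Q_w>q_w+\varepsilon$, and (11) forces $\xi_w=1$. If $s_w>\theta_w+\frac17$, then $Q_w<q_w-\varepsilon$, and (11) forces $\xi_w=0$.

Thus $\xi$ is a solution. By (12), $(\tau_w-1)/\gamma$ is within $\frac1{20}$ of $\xi_w$, and Lemma 2 completes the proof. ∎
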